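# Long-Horizon Robustness of Future Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Future smoothing protects an autoregressive forecaster from a corrupted observation by adding fresh Gaussian noise to its history at every prediction step. Its known Wasserstein certificate, however, hides a constant that grows exponentially with the horizon $\tau$. We ask how fast the effect of one corrupted observation can really grow. First, we show that exponential growth does occur when exact means are fed back. Then we turn to the algorithm as implemented, with finitely many samples per step. For every base forecaster with bounded first moments, we prove that the root-mean-square local sensitivity over corruption times is $O(\sqrt{\log\log\tau})$. A matching construction shows that this rate cannot be improved. Lastly, for forecasters with finitely many output values, we give a certificate that holds at every radius and does not depend on the horizon.

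## 1 INTRODUCTION

An autoregressive forecaster builds each prediction on its earlier ones. A single wrong value in its history can therefore influence every later step, both directly and through the predictions in between. For long-range planning, one wants to know how much of this influence can accumulate.

Yoon et al. (2022) proposed *future smoothing* to control it. At each step, the values appended so far are perturbed with fresh Gaussian noise. The base model is sampled on $n$ such noisy copies, and the average of its outputs is appended. Their Corollary 5 treats the idealization $n=\infty$ and shows that a corruption of size $\eta$ moves each forecast by $O(\eta)$ in Wasserstein distance. The proof multiplies one factor per step, so the hidden constant is exponential in the horizon.

It is not evident that this growth can be avoided. Because the noise is redrawn, repeated readings of a value average it out. Moreover, a real-valued output can record any number of readings in its digits and pass them on. We show that these two mechanisms do produce unbounded growth at a typical corruption time, but only at the rate of an iterated logarithm.

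**Contributions.** For a fixed noise level, we determine the worst possible growth of the sensitivity in four settings.

| Values fed back | Corruption time | Growth in $\tau$ |
|---|---|---|
| Exact means | worst or average | $e^{\Theta(\tau)}$ |
| Samples | worst | $\Theta(\sqrt\tau)$ |
| Samples | average | $\Theta(\sqrt{\log\log\tau})$ |
| Samples from a fixed finite set | average | $\Theta(1)$ |

The third row is our main result (Theorems 2 and 4). Its upper bound holds for every finite $n$. It assumes no continuity, contraction or mixing of the base model, and no limit on its context length.

### 1.1 Related Work

**Smoothing for forecasters.** Randomized smoothing was developed for classifiers (Lecuyer et al., 2019; Cohen et al., 2019). Yoon et al. (2022) introduced the Wasserstein certificates and the algorithm studied here. Later work treats multivariate series (Liu et al., 2023) and stochastic trajectory predictors (Figueiredo et al., 2026), with noise applied to a fixed input. Jones (2026) reports chaos in language models that feed back expected embeddings, a mechanism similar to our exact-mean case.

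**Sequential certificates.** If each observation is noised once and the noisy value is reused, data processing gives a horizon-free bound. Policy smoothing (Kumar et al., 2022) is of this kind. For redrawn noise, Gaussian composition (Dong et al., 2022) gives $O(\sqrt\tau)$. This is the best earlier bound we know for the implemented algorithm.

**Information constraints and noisy broadcast.** A $k$-bit message carries $O(k)$ total Fisher information about a Gaussian mean (Barnes et al., 2020), and $k$ can be replaced by a mutual information (Barnes and Özgür, 2021). Theorem 5 is a finite-radius application of this principle. It does not apply directly to real-valued outputs, whose mutual information can be infinite. Rounding the outputs first leads to $O(\sqrt{\log\tau})$. Future smoothing also resembles the noisy broadcast model, in which learning $N$ bits takes $\Theta(N\log\log N)$ one-bit broadcasts (Gallager, 1988; Goyal et al., 2008). Our iterated logarithm has a different origin, since it disappears for one-bit messages.

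**Proof techniques.** The upper bound adapts the idea behind the revealment inequality of Schramm and Steif (2010): variables that are seldom inspected contribute little. Our forecasters may use every variable at every step, so we replace inspection by an analytic cutoff. The lower bound uses Gaussian deconvolution, whose logarithmic resolution is classical (Fan, 1991).

## 2 PRELIMINARIES

### 2.1 Autoregressive Forecasters

We fix the initial input series and any covariates, and absorb them into the model. A base forecaster is then a sequence of Markov kernels, written as random functions $f_s:\mathbb R^{s-1}\to\mathbb R$ for $s=1,\dots,\tau$, with $\tau\ge2$. Separate calls use independent randomness. Our only assumption is
$$\mathbb E|f_s(r)|\le B\qquad\text{for all }s\text{ and }r. \tag{1}$$
The tail condition of Yoon et al. (2022), namely $\Pr[|f_s(r)|\ge x]\le\varphi(x)$ with $\varphi$ integrable, implies (1) with $B=\int_0^\infty\varphi$.

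We write $Y_{<s}=(Y_1,\dots,Y_{s-1})$. The symbol $|\cdot|$ denotes the Euclidean norm, $W_1$ the 1-Wasserstein distance, and $\Phi$ the standard normal cdf. The letters $c,C$ denote positive universal constants.

### 2.2 Future Smoothing

Given a noise level $\sigma>0$ and a sample count $n$, Algorithm 2 of Yoon et al. (2022) generates the *rollout*
$$Y_s=\frac1n\sum_{j=1}^n f_s\big(Y_{<s}+\sigma Z_s^{(j)}\big), \tag{2}$$
where the $Z_s^{(j)}$ are independent standard Gaussian vectors. For $n=1$, samples are fed back. For $n=\infty$, the average is replaced by its conditional expectation given $Y_{<s}$. In all cases, the *forecast* at step $u$ is a draw $f_u(Y_{<u}+\sigma Z)$ with fresh noise $Z$.

## 3 DEFINING LONG-HORIZON ROBUSTNESS

Suppose that the first $t$ new observations agree with the rollout, except that the last one is off by $\eta$. This is the time-shift perturbation of Yoon et al. (2022) in a single coordinate. Let $\mu^\eta_{t,u}$ be the conditional law, given $Y_{\le t}$, of the forecast at step $u>t$ when all steps after $t$ use $Y_t+\eta$ in place of $Y_t$.

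**Definition 1.** The *sensitivity to the observation at time* $t<\tau$ is
$$\mathrm{Ro}_t=\max_{t<u\le\tau}\ \limsup_{\eta\to0}\frac{W_1(\mu^\eta_{t,u},\mu^0_{t,u})}{|\eta|}.$$

Like the quantity $\mathrm{Ro}$ in Theorem 1 of Yoon et al. (2022), this is a local Lipschitz constant. It is a function of $Y_{\le t}$, and the target $u$ may be chosen after seeing that history.

## 4 THEORY

All proofs are in Appendix A.

### 4.1 Exponential Growth Under Exact Means

**Proposition 1.** *Let $n=\infty$ and $L=\sqrt{2/\pi}\,B/\sigma$. Under (1),*
$$\mathrm{Ro}_t\le L(1+L^2)^{(\tau-1-t)/2}.$$
*Some forecaster with values in $[-B,B]$ attains equality at $t=1$.*

Thus no fixed noise level prevents exponential growth in the idealized algorithm, even after averaging over $t$.

### 4.2 An Iterated-Logarithm Certificate Under Sampling

**Theorem 2.** *Let $n<\infty$ and $\beta=B\sqrt n/\sigma$. Every forecaster satisfying (1) obeys*
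$$\frac1\tau\sum_{t<\tau}\mathbb E\,\mathrm{Ro}_t^2\le C\beta^2\log\big((2+\beta)\log3\tau\big). \tag{3}$$

The same bound holds in each window of an arbitrarily long rollout. Let $\mathrm{Ro}_{t,h}$ be the sensitivity with the maximum restricted to $u\le t+h$.

**Corollary 3.** *Under the same assumptions, if $a\ge0$, $h\ge1$ and $a+2h\le\tau$, then*
$$\frac1h\sum_{t=a+1}^{a+h}\mathbb E\,\mathrm{Ro}_{t,h}^2\le C\beta^2\log\big((2+\beta)\log3h\big).$$

For a time-invariant forecaster in a stationary regime, all terms of this average are equal. The bound then holds at each time $t$.

**Theorem 4.** *Let $n=1$ and $\beta=B/\sigma$. For all $\tau\ge\tau_0(\beta)$, there is a forecaster with values in $[-B,B]$ such that, almost surely,*
$$\mathrm{Ro}_t^2\ge c\beta^2\log\big((2+\beta)\log3\tau\big)$$
*for at least $\tau/10$ times $t$. When $\beta\ge1$, one can take $\tau_0(\beta)=\max(C,\log^2\beta)$.*

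**Where the two logarithms come from.** Fix $B$ and $\sigma$. A step can store $J$ separate measurements in the first $J$ digits of its output. Reading the $J$-th digit means detecting a frequency exponential in $J$. Gaussian noise damps frequency $\omega$ by $e^{-\sigma^2\omega^2/2}$, so polynomially many readings recover aggregate statistics up to frequency about $\sqrt{\log\tau}$. This makes order $\log\log\tau$ digits usable. Individual values can be read much more precisely, but the proof of Theorem 2 shows that too few can be read this way to matter.

**Why we average over time.** The bound $\mathrm{Ro}_t\le\beta\sqrt\tau$ always holds, and order $\sqrt\tau$ is attained by a forecaster that devotes its steps to one observation (Appendix A.5). Theorem 2 limits how many observations can receive such attention.

### 4.3 A Horizon-Free Certificate for Finite Output Sets

Forecasters that emit tokens or bounded counts admit a stronger guarantee. Let $\mathrm{TV}_t(\eta)$ be the total variation distance between the perturbed and unperturbed laws of the whole path $(Y_{t+1},\dots,Y_\tau)$, given $Y_{\le t}$.

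**Theorem 5.** *Let $n=1$, and suppose that each $f_s$ takes values in a fixed set of at most $M$ points. For every $\eta\in\mathbb R$,*
$$\frac1\tau\sum_{t<\tau}\mathbb E\,\mathrm{TV}_t(\eta)^2\le22\,\frac{\eta^2}{\sigma^2}\log(eM).$$

The construction for Theorem 4 also shows that the factor $\log M$ is necessary.

## 5 CONCLUSION

The sampling error in future smoothing changes its long-horizon behavior. With exact means, a corrupted observation can be amplified exponentially. With any fixed number of samples, the amplification at a typical time is $O(\sqrt{\log\log\tau})$, and this order is attained with one sample.

Our results are theoretical, and the lower bound requires very long horizons. Theorem 2 concerns infinitesimal corruptions of the forecaster's own rollout. We leave open whether its rate persists at finite radius, and what its optimal constant is.

## A PROOF OF THEORETICAL RESULTS

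### A.1 Gaussian Smoothing in a Complex Strip

Let $h:\mathbb R^d\to[0,1]$ be measurable and put $p(x)=\mathbb E\,h(x+Z)$. The function $p$ is entire, and its derivatives at a real point $x$ are the Hermite coefficients of $h(x+\cdot)$. Set
$$w_k=\sum_{|\alpha|=k}\frac{(\partial^\alpha p(x))^2}{\alpha!}.$$
Parseval's identity gives $\sum_kw_k\le1$. Gaussian hypercontractivity (Nelson, 1973) gives the first inequality in
$$\sum_k\rho^kw_k\le\big(\mathbb E\,h(x+Z)^{1+\rho}\big)^{2/(1+\rho)}\le p(x)^{2-2\rho},\qquad0<\rho\le1. \tag{4}$$

Fix $\lambda\ge100$ and $\varepsilon=1/(100\lambda)$. For real $x$, define
$$\|g\|_x^2=\sum_\alpha\lambda^{-|\alpha|}\frac{|\partial^\alpha g(x)|^2}{\alpha!},\qquad Q_s[p](x)=e^{-4\lambda}+\|\partial_sp\|_x^2.$$
By *the strip* we mean $\{z\in\mathbb C:|\operatorname{Im}z|<\varepsilon\}$. Below, $e_r$ is the $r$-th coordinate vector.

**Lemma 6.** *Suppose $h\ge e^{-\lambda}$. For real $x$, complex $|z|\le\varepsilon$, and all coordinates $r,s$:*

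*(a) $\sum_s\|\partial_sp\|_x^2\le e^4\lambda\,p(x)^2$.*

*(b) $|\partial_sp(x+ze_r)|\le2\|\partial_sp\|_x$, and $|p(x+ze_s)-p(x)|\le2\varepsilon\|\partial_sp\|_x\le p(x)/8$.*

*(c) $Q_s[p]$ extends holomorphically in $x_r$ to the strip, and*
$$|Q_s[p](x+ze_r)-Q_s[p](x)|\le Q_s[p](x)/8.$$

*Proof.* (a) The left side equals $\sum_kk\lambda^{1-k}w_k\le\lambda\sum_k(2/\lambda)^kw_k$. Apply (4) with $\rho=2/\lambda$, and use $p\ge e^{-\lambda}$.

(b) Taylor expansion and Cauchy–Schwarz give $|g(x+ze_r)|\le e^{\lambda|z|^2/2}\|g\|_x\le2\|g\|_x$. Take $g=\partial_sp$ for the first claim. For the second, integrate along a segment and use (a).

(c) If $q$ is a polynomial of degree at most $k$, the definition of the norm gives $\|\partial_rq\|_x\le\sqrt{\lambda k}\,\|q\|_x$. The translation operator $e^{z\partial_r}$ therefore satisfies
$$\|(e^{z\partial_r}-1)q\|_x\le\big(e^{\varepsilon\sqrt{\lambda k}}-1\big)\|q\|_x.$$
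Write $g=\partial_sp=\sum_kg_k$ as a sum of homogeneous Taylor terms at $x$. Then $\|g_k\|_x^2\le(k+1)\lambda^{-k}w_{k+1}\le(2/\lambda)^k$. Apply the last display once to $\sum_{k\le4\lambda}g_k$, and separately to each remaining term. For $\Delta=(e^{z\partial_r}-1)g$, this yields
$$\|\Delta\|_x\le(e^{1/50}-1)\|g\|_x+\sum_{k>4\lambda}e^{-k}\le\tfrac1{20}\sqrt{Q_s[p](x)},$$
with convergence uniform in $z$. Replacing $|\partial^\alpha g|^2$ by $(\partial^\alpha g)^2$ in the definition of $Q_s[p]$ thus gives a holomorphic extension. Its change is at most $2\|g\|_x\|\Delta\|_x+\|\Delta\|_x^2\le Q_s[p](x)/8$. ∎

### A.2 Proof of Proposition 1

If $|F|\le B$, the derivative of $\mathbb E F(x+\sigma Z)$ in a unit direction $e$ is $\sigma^{-1}\mathbb E[F(x+\sigma Z)\langle Z,e\rangle]$, which is at most $L$ in absolute value. By (1), this applies to $F(r)=\mathbb E\,\psi(f_s(r))$ for every 1-Lipschitz $\psi$ with $\psi(0)=0$.

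Let $\Delta$ be the difference between the perturbed and unperturbed histories. Taking $\psi(y)=y$ gives $|\Delta_s|\le L|\Delta_{<s}|$ for $s>t$. Hence $|\Delta_{\le s}|^2\le(1+L^2)^{s-t}\eta^2$. Kantorovich–Rubinstein duality gives $W_1(\mu^\eta_{t,u},\mu^0_{t,u})\le L|\Delta_{<u}|$, which proves the bound.

For equality, set $d_1=1$ and $d_s=L|d_{<s}|$. Take $f_1=0$ and $f_s(r)=B\operatorname{sign}\langle d_{<s},r\rangle$. The unperturbed rollout is zero, and by induction the derivative of $Y_s$ with respect to $Y_1$ is $d_s$. The distance $W_1$ dominates the difference of means, so $\mathrm{Ro}_1\ge d_\tau=L(1+L^2)^{(\tau-2)/2}$. ∎

### A.3 Proof of Theorem 2

We express the sensitivity through a sum of scores, one per step. We split each score into a piecewise polynomial part and a remainder. The polynomial part is small. The remainder cancels unless later steps depend strongly on that step's output, which can happen for only a few steps.

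**Step 1: Reduction to one reading per step.** The $n$ noisy copies in (2) consist of their average, which has noise level $\sigma/\sqrt n$, and deviations independent of both that average and the history. Absorb the deviations into the kernels and rescale all values by $\sqrt n/\sigma$. This leaves $\mathrm{Ro}_t$ unchanged, and the rollout becomes
$$Y_s=f_s(R_s),\qquad R_s=Y_{<s}+Z_s,\qquad\mathbb E|f_s(r)|\le\beta.$$
The forecast at step $u$ is likewise a kernel applied to $R_u$, with first absolute moment at most $\beta$.

Add a final reading $O=R_{\tau+1}=Y_{\le\tau}+Z_{\tau+1}$, and define
$$S_t=\sum_{s=t+1}^{\tau+1}Z_{st},\qquad v_t=\mathbb E\Big[\,\big|\mathbb E[S_t\mid O,Y_{\le t}]\big|\ \Big|\ Y_{\le t}\Big]\le\sqrt\tau.$$
Corrupting $Y_t$ by $\eta$ amounts to shifting every $Z_{st}$, $s>t$, by $\eta$. The density of this shift is $1+\eta S_t+o(\eta)$ in $L^1$.

For a 1-Lipschitz $\psi$ with $\psi(0)=0$, the expectation of $\psi$ under $\mu^\eta_{t,u}$ is the expectation of a function of $R_u$ bounded by $\beta$. Also, $R_u$ and $O_{<u}$ have the same conditional law for every $\eta$. Duality therefore gives
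$$\mathrm{Ro}_t\le\beta v_t. \tag{5}$$

Put $b=\max(1,\beta)$, $\lambda=100\log(2\tau b)$, and $V=\sum_{t<\tau}\mathbb Ev_t^2$. By (5), it suffices to prove
$$V\le C\tau\log(b\lambda). \tag{6}$$
We will use the functions $F_t(O,Y_{\le t})=v_t\operatorname{sign}\mathbb E[S_t\mid O,Y_{\le t}]$. They satisfy $|F_t|\le v_t$ and $\mathbb E[S_tF_t]=\mathbb Ev_t^2$.

**Step 2: Rounding.** Let $\delta=\tau^{-8}$ and $\mathcal A=\delta\mathbb Z\cap[-b/\delta,b/\delta]$. Consider a second rollout, in which step $s$ computes $Y_s'=f_s(R'_s)$ and then stores a value $A_s\in\mathcal A$. With probability $1-\delta$, this value is $Y'_s$ rounded toward zero into $\mathcal A$. Otherwise it is uniform on $\mathcal A$. The readings are $R_s'=A_{<s}+Z'_s$.

Couple the two rollouts so that their readings agree for as long as possible, with $Y_s'=Y_s$ while they do. By Markov's inequality, $\Pr[|A_s-Y'_s|>\delta]\le2\delta$. If no such error or disagreement has occurred, the next readings differ with probability at most $\sqrt\tau\,\delta$. Hence, outside an event of probability $3\tau^{-6}$, we have $O'=O$, $Y'=Y$, and $|S_t'-S_t|\le\tau\delta$.

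Now $\mathbb Ev_t^2=\mathbb E[2S_tF_t-v_t^2]$. Evaluate the same functions $F_t,v_t$ at $(O',Y')$ and replace $S_t$ by $S_t'$. These functions are bounded by $\sqrt\tau$, and both scores have variance at most $\tau$. By Cauchy–Schwarz, the expectation changes by $O(\tau^{-2})$.

Let $v'_t$ be the quantity of Step 1 for the rollout $(A_s)$. Conditioning on $(Y'_{\le t},A_{\le t})$ bounds the new expectation by $\mathbb E[2v_tv_t'-v_t^2]\le\mathbb E(v'_t)^2$. Thus $V\le\sum_t\mathbb E(v_t')^2+C$.

It is therefore enough to prove (6) for rollouts with values in $\mathcal A$ that satisfy
$$\Pr[f_s(r)=a]\ge e^{-\lambda}\quad(a\in\mathcal A),\qquad\mathbb E|f_s(r)|\le2b. \tag{7}$$
We assume (7) from now on. Note that $\tau\le e^\lambda$ and $|\mathcal A|\le e^\lambda$.

**Step 3: The polynomial part of the score.** Define
$$p_s(a\mid x)=\Pr[f_s(x_{<s}+Z)=a],\qquad\xi_s(a;x)=\nabla_x\log p_s(a\mid x).$$
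Its coordinates are $\xi_{st}$, $t<s$. Without arguments, it is evaluated at $a=Y_s$ and $x=Y$. Then $\xi_s=\mathbb E[Z_s\mid Y_{\le\tau}]$ and $\mathbb E[\xi_s\mid Y_{<s}]=0$. Lemma 6(a) gives
$$|\xi_s|^2\le e^4\lambda. \tag{8}$$

Let $D=\lceil10\lambda\rceil$ and $I_j=[j\varepsilon,(j+1)\varepsilon)$ for $j\in\mathbb Z$. Let $\mathcal V$ be the space of functions on $\mathcal A$ that agree on each $I_j$ with a polynomial of degree at most $D$. Let $\Pi_x$ be the orthogonal projection onto $\mathcal V$ in $L^2(p_s(\cdot\mid x))$, and set
$$\xi^{\rm lo}_{st}=\Pi_x\xi_{st},\qquad\xi^{\rm hi}_{st}=\xi_{st}-\xi^{\rm lo}_{st}.$$
Since $\mathcal V$ contains the constants, the $\xi^{\rm lo}_{st}$ are martingale differences in $s$. Also $\mathbb E[(\xi^{\rm hi}_{st})^2\mid Y_{<s}]\le1$.

**Lemma 7.** *We have $\mathbb E[|\xi_s^{\rm lo}|^2\mid Y_{<s}]\le K$, where*
$$K=2+2\log(3D+3)+4\log(2+2b/\varepsilon)\le C\log(b\lambda).$$

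*Proof.* Condition on $Y_{<s}$ and write $\xi^{\rm lo}_s=q(Y_s)$, where $q$ is a vector of piecewise polynomials. On a cell $I_j$ where $q\not\equiv0$, divide its coordinates by their greatest common divisor and normalize. This gives a smooth curve $\gamma$ on the unit sphere, with $q=\pm|q|\gamma$ on that cell.

The process $\langle Z_s,\gamma(y)\rangle$ has unit variance. By Rice's formula (Azaïs and Wschebor, 2009), its expected number of upcrossings of level $r$ is $\operatorname{length}(\gamma)e^{-r^2/2}/(2\pi)$, and its expected number of zeros is $\operatorname{length}(\gamma)/\pi$. It almost surely has at most $D$ zeros, so $\operatorname{length}(\gamma)\le\pi D$. Thus $Z_j^*=\sup_{y\in I_j}|\langle Z_s,\gamma(y)\rangle|$ satisfies
$$\Pr[Z_j^*>r]\le(D+1)e^{-r^2/2}.$$
Set $Z_j^*=0$ on the other cells.

Let $\Theta=\sup_j\{(Z_j^*)^2-4\log(1+|j|)\}$. A union bound gives $\Pr[\Theta>x]\le3(D+1)e^{-x/2}$ for $x\ge0$, so $\mathbb E\Theta_+\le2+2\log(3D+3)$. For the random index $j_*=\lfloor Y_s/\varepsilon\rfloor$, Jensen's inequality gives $\mathbb E\log(1+|j_*|)\le\log(2+2b/\varepsilon)$. Hence $\mathbb E(Z^*_{j_*})^2\le K$. By the projection property,
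$$\mathbb E|q(Y_s)|^2=\mathbb E\langle Z_s,q(Y_s)\rangle\le\sqrt{K\,\mathbb E|q(Y_s)|^2}.\qquad∎$$

We also need the following property of the remainder:
$$\text{for }r<s,\quad\xi^{\rm hi}_{st}(a;x)\text{ extends holomorphically in }x_r\text{ to the strip, with modulus at most }e^\lambda. \tag{9}$$
To prove it, fix a real $x$. For $|z|<\varepsilon$, let $T_z$ be multiplication by $p_s(\cdot\mid x+ze_r)/p_s(\cdot\mid x)$. Lemma 6 gives $\|T_z-1\|\le1/8$ and $|\xi_{st}(a;x+ze_r)|\le17\sqrt\lambda$. For real $z$, the normal equations read
$$\Pi_{x+ze_r}=(\Pi_xT_z|_{\mathcal V})^{-1}\Pi_xT_z.$$
The right side is holomorphic in $z$, with operator norm at most $9/7$ on $L^2(p_s(\cdot\mid x))$. Each atom has mass at least $e^{-\lambda}$, so $|\xi^{\rm hi}_{st}(a;x+ze_r)|\le51\sqrt\lambda\,e^{\lambda/2}\le e^\lambda$. This proves (9).

**Step 4: Measuring dependence on earlier outputs.** For $s<i$, define the *load* of step $i$ on output $s$ by
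$$\ell_{is}(x)=\sum_{a\in\mathcal A}\frac{Q_s[p_i(a\mid\cdot)](x)}{p_i(a\mid x)}.$$
It depends only on $x_{<i}$. In particular, it does not depend on the output of step $i$. For real $x$, complex $|z|<\varepsilon$, and any coordinate $r$,
$$\sum_{s<i}\ell_{is}(x)\le56\lambda, \tag{10}$$
$$\operatorname{Re}\ell_{is}(x+ze_r)\ge\tfrac12\ell_{is}(x), \tag{11}$$
$$\sum_a|p_i(a\mid x+ze_s)|\le\exp\big(2\varepsilon^2\ell_{is}(x)\big). \tag{12}$$

For (10), Lemma 6(a) bounds the sum by $e^4\lambda+\tau|\mathcal A|e^{-3\lambda}$. For (11), Lemma 6(b,c) shows that each summand of $\ell_{is}$ is multiplied by a complex number within $2/7$ of one. For (12), abbreviate the probabilities by $p_a(z)$. Since $\sum_ap_a(z)=1$ also for complex $z$, Cauchy–Schwarz and Lemma 6(b) give
$$\Big(\sum_a|p_a(z)|\Big)^2\le1+\sum_a\frac{|p_a(z)-p_a(0)|^2}{p_a(0)}\le1+4\varepsilon^2\ell_{is}(x).$$

Define the cutoff
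$$\chi_s^u(x)=\exp\Big(-\lambda^{-2}\sum_{s<i\le u}\ell_{is}(x)\Big).$$
It depends only on $x_{<u}$ and equals one for $u\le s$. By (11), it has modulus at most one when any single coordinate ranges over the strip. By (10), at real points,
$$\sum_s(1-\chi_s^\tau)\le56\tau/\lambda. \tag{13}$$

**Lemma 8.** *Let $t<s\le k\le\tau$. Suppose that $G(x_1,\dots,x_k)$, with its other coordinates fixed in $\mathcal A$, is holomorphic in $x_s$ on the strip and bounded there by $\Lambda$. Then*
$$\big|\mathbb E[\xi^{\rm hi}_{st}\,\chi_s^k(Y)\,G(Y_{\le k})]\big|\le\Lambda2^{-D}.$$

*Proof.* Condition on $Y_{<s}$. With $x=(Y_{<s},y,a_{s+1},\dots,a_k)$, put
$$\Gamma(y)=\sum_{a_{s+1},\dots,a_k}G(x)\prod_{i=s+1}^kp_i(a_i\mid x)\,e^{-\ell_{is}(x)/\lambda^2}.$$
For $y\in\mathcal A$, this is the conditional expectation of $\chi_s^kG$ given $Y_s=y$. It is holomorphic on the strip.

The $i$-th factor does not involve $a_{i+1},\dots,a_k$. By (11) and (12), the sum of its moduli over $a_i$ is at most
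$$\exp\Big(\big(2\varepsilon^2-\tfrac1{2\lambda^2}\big)\ell_{is}(\operatorname{Re}x)\Big)\le1.$$
Summing from $i=k$ downward gives $|\Gamma|\le\Lambda$ on the strip.

By Cauchy's estimates, the degree-$D$ Taylor polynomial of $\Gamma$ at the midpoint of $I_j$ approximates it on $I_j$ within $\Lambda2^{-D}$. The claim follows because $\xi^{\rm hi}_{st}$ is orthogonal to $\mathcal V$ and has conditional second moment at most one. ∎

**Step 5: The part not covered by the cutoff.** Let $H_{st}^u=\xi^{\rm hi}_{st}(1-\chi_s^u)$. It vanishes for $u\le s$, and it is always a function of $Y_{<u}$. We claim that
$$\sum_t\mathbb E\Big(\sum_{s>t}H_{st}^\tau\Big)^2\le C\tau K. \tag{14}$$

By (8), (13) and Lemma 7, the diagonal terms total at most
$$\sum_s\mathbb E\big[(2|\xi_s^{\rm lo}|^2+2e^4\lambda)(1-\chi_s^\tau)\big]\le2\tau K+112e^4\tau.$$

For $s\ne s'$, telescope in time:
$$H^\tau_{st}H^\tau_{s't}=\sum_{u=1}^\tau\Big[(H^u_{st}-H^{u-1}_{st})H^u_{s't}+(H^u_{s't}-H^{u-1}_{s't})H^{u-1}_{st}\Big].$$
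The first product vanishes unless $u>s$. In that case it equals $\xi^{\rm hi}_{st}\chi_s^{u-1}G$, where
$$G=\big(1-e^{-\ell_{us}/\lambda^2}\big)H^u_{s't}$$
is a function of $Y_{\le u-1}$.

We check that $G$ is holomorphic in coordinate $s$. If $s'<s$, the factor $\xi^{\rm hi}_{s't}$ does not depend on this coordinate. If $s'>s$, it extends by (9). The remaining factors extend by (11), and $|G|\le4e^\lambda$ on the strip. Lemma 8 with $k=u-1$ now bounds the absolute value of the expectation by $4e^\lambda2^{-D}$.

The second product is treated in the same way, with $s$ and $s'$ exchanged. All off-diagonal terms together contribute at most $8\tau^4e^\lambda2^{-D}\le1$. This proves (14).

**Step 6: Conclusion.** Let $\bar F_t(x)=\mathbb E\,F_t(x+Z,x_{\le t})$, so that $|\bar F_t(Y)|\le v_t$. For $s>t$, this Gaussian convolution is entire in $x_s$ and bounded by $2\sqrt\tau$ on the strip. Since $\mathbb E[Z_{st}\mid Y]=\xi_{st}$ for $s\le\tau$,
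$$\mathbb Ev_t^2=\mathbb E[Z_{\tau+1,t}F_t]+\mathbb E\Big[\bar F_t\sum_{s>t}\xi^{\rm lo}_{st}\Big]+\mathbb E\Big[\bar F_t\sum_{s>t}H^\tau_{st}\Big]+\sum_{s>t}\mathbb E[\xi^{\rm hi}_{st}\chi_s^\tau\bar F_t].$$
Sum over $t$, and apply Cauchy–Schwarz to the first three terms.

- The first contributes at most $\sqrt{\tau V}$.
- The second contributes at most $\sqrt{\tau KV}$, by martingale orthogonality and Lemma 7.
- The third contributes at most $C\sqrt{\tau KV}$, by (14).
- The fourth contributes at most $2\tau^{5/2}2^{-D}\le1$, by Lemma 8.

Therefore $V\le C\sqrt{\tau KV}+1$, which gives $V\le C\tau K$. This is (6). ∎

### A.4 Proof of Corollary 3

Condition on $Y_{\le a}$, and absorb these values and their noisy readings into the later kernels. Condition (1) is preserved. Apply Theorem 2 to the next $2h$ steps, keep the first $h$ terms, and take expectations. ∎

### A.5 Proof of Theorem 4

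Rescale so that $B=1$ and $\sigma=1/\beta$. Put $m=\lfloor\tau/4\rfloor$ and
$$J=\Big\lfloor\min\Big\{\sqrt m,\ \log_{16}\frac{\beta^2\log m}{20}\Big\}\Big\rfloor,\qquad g=\lfloor m/J\rfloor,\qquad A=g^{1/4}.$$
In the stated range of $\tau$, we have $J\ge\max\{1,c\log((2+\beta)\log3\tau)\}$, $g\ge\sqrt m/2$, and $Jg\ge\tau/10$. For $j\le J$, let
$$\omega_j=\tfrac\pi24^j,\qquad\kappa_j=e^{-\sigma^2\omega_j^2/2}.$$
The choice of $J$ ensures $\kappa_j\ge m^{-1/16}$.

**The forecaster.** Write $R_{ut}$ for the noisy reading of $Y_t$ at step $u$. There are four consecutive stages, with at most $4m$ steps in total. Any remaining steps output zero.

1. *Sources.* The first $Jg$ steps output zero. They are divided into groups $\mathcal G_1,\dots,\mathcal G_J$ of size $g$.
2. *Encoders.* Each of the next $m$ steps $s$ computes $\epsilon_{sj}=\operatorname{sign}\sum_{t\in\mathcal G_j}R_{st}$ for all $j$, and outputs $Y_s=\sum_j\epsilon_{sj}4^{-j}$.
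3. *Decoders.* For each $j$ there are $g$ steps $u$. Each computes $U_u=m^{-1/2}\sum_s\sin(\omega_jR_{us})$, where $s$ ranges over the encoders. It outputs a random sign whose mean is $U_u/A$ clipped to $[-1,1]$.
4. *Targets.* For each $j$, one step $k$ computes $\hat T_j=\frac A{\kappa_jg}\sum_uR_{ku}$, where $u$ ranges over the decoders for $j$. It outputs a random sign with mean $\sin\hat T_j$.

**Decoding accuracy.** Work at $\eta=0$, where all $\epsilon_{sj}$ are independent uniform signs. Fix $j$ and set $T_j=m^{-1/2}\sum_s\sin(\omega_jY_s)$.

Given the encoder outputs, the $U_u$ are independent, with mean $\kappa_jT_j$ and variance at most one. Unconditionally, $U_u$ is a normalized sum of independent symmetric variables bounded by one, so $\mathbb EU_u^4\le3$. Clipping it at $\pm A$ therefore changes it by at most $\sqrt3/A$ in $L^2$. Adding the errors from the random signs and from the target's reading, we obtain
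$$\|\hat T_j-T_j\|_{L^2}\le\kappa_j^{-1}\Big(\frac1{\sqrt g}+\frac{\sqrt3}A+\frac{A(1+\sigma)}{\sqrt g}\Big)\le2(4+\sigma)m^{-1/16}\le\frac18 \tag{15}$$
for $\tau\ge\tau_0(\beta)$.

**Correlation with the digits.** Modulo $2\pi$, we have $\omega_jY_s=\frac\pi2\epsilon_{sj}+\vartheta_s$, where $|\vartheta_s|\le\pi/6$ and $\vartheta_s$ depends only on later digits. Hence $\sin(\omega_jY_s)=\epsilon_{sj}c_s$, with $c_s=\cos\vartheta_s\in[\sqrt3/2,1]$ independent of the $j$-th digits.

Let $\Xi_j=m^{-1/2}\sum_s\epsilon_{sj}$. Conditioning on the $c_s$ gives
$$\mathbb E[\Xi_j\sin T_j]=\frac1{\sqrt m}\sum_s\mathbb E\Big[\sin\frac{c_s}{\sqrt m}\prod_{s'\ne s}\cos\frac{c_{s'}}{\sqrt m}\Big]\ge\frac{\sqrt3}{2\pi}>\frac14.$$
Here we used $\sin x\ge2x/\pi$ on $[0,1]$ and $(1-\frac1{2m})^{m-1}\ge\frac12$. By (15) and Cauchy–Schwarz, $\mathbb E[\Xi_j\sin\hat T_j]\ge1/8$.

**Sensitivity.** Corrupt a source $t\in\mathcal G_j$ by $\eta$. This enters the later outputs only through the independent signs $\epsilon_{sj}$, for which now $\Pr[\epsilon_{sj}=1]=\Phi(\eta/(\sigma\sqrt g))$. Their score at $\eta=0$ is $\beta\sqrt{2m/(\pi g)}\,\Xi_j$. Differentiating the mean of the $j$-th target gives
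$$\mathrm{Ro}_t\ge\beta\sqrt{\frac{2m}{\pi g}}\;\mathbb E[\Xi_j\sin\hat T_j]\ge\frac\beta8\sqrt{\frac{2J}\pi}.$$
The history $Y_{\le t}$ is deterministic, so this holds almost surely for all $Jg$ sources. ∎

**Remark.** Take $J=1$, and shrink the source group to one step while keeping $m$ decoders. The same calculation gives $\mathrm{Ro}_1\ge c\beta\sqrt\tau$. Alternatively, keep $J$ fixed and let $\tau$ be large. Every step then has at most $2^J$ possible outputs, which shows that the factor $\log M$ in Theorem 5 is necessary.

### A.6 Proof of Theorem 5

Rescale so that $\sigma=1$, and put $\rho=1/(2\log(eM))$. If $\eta^2>\rho$, the claimed bound exceeds one, so assume $\eta^2\le\rho$. Each smoothed probability $p=p_s(a\mid\cdot)$ is either positive everywhere or identically zero, and we discard the latter.

Taylor expansion, Cauchy–Schwarz and (4) give
$$\sum_t\big(p(x+\eta e_t)-p(x)\big)^2\le\big(e^{\eta^2/\rho}-1\big)\sum_t\sum_{k\ge1}\frac{\rho^k(\partial_t^kp(x))^2}{k!}\le\frac{2\eta^2}\rho\,p(x)^{2-2\rho}.$$
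Let $\zeta_{st}=p_s(Y_s\mid Y+\eta e_t)/p_s(Y_s\mid Y)-1$. Since $\sum_ap_s(a\mid x)^{1-2\rho}\le M^{2\rho}\le e$,
$$\sum_{t<s}\mathbb E[\zeta_{st}^2\mid Y_{<s}]\le4e\,\eta^2\log(eM). \tag{16}$$

Fix $t$ and condition on $Y_{\le t}$. The likelihood ratio of the perturbed path is $\mathcal L=\prod_{s>t}(1+\zeta_{st})$. Put
$$\Psi(l)=\frac{(l-1)^2}{l+1}=l-3+\frac4{1+l}.$$
For $l\ge0$ and any centered random variable $\zeta\ge-1$,
$$\mathbb E\,\Psi(l(1+\zeta))-\Psi(l)=\mathbb E\,\frac{4l^2\zeta^2}{(1+l)^2(1+l+l\zeta)}\le4\,\mathbb E\zeta^2.$$
Applying this at each step gives $\mathbb E\Psi(\mathcal L)\le4\sum_s\mathbb E\zeta_{st}^2$. By Cauchy–Schwarz,
$$4\,\mathrm{TV}_t(\eta)^2=(\mathbb E|\mathcal L-1|)^2\le\mathbb E[\mathcal L+1]\;\mathbb E\Psi(\mathcal L)\le8\sum_{s>t}\mathbb E\zeta_{st}^2.$$
Remove the conditioning, sum over $t$, and apply (16). Since $8e<22$, the theorem follows. ∎
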